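\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\title{Universality of Convex Parabolic Control Problems and the Limits of the Augmented Method of Successive Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract} We study the linear heat equation with a distributed control and a Neumann boundary control in dimension at least two. Consider boundary controls that are bounded by one and vanish after a fixed time $T_0<T$. We prove that \emph{every} nonempty closed convex set of such controls is the set of boundary components of the Pontryagin extremals for some $C^\infty$ convex integral cost, provided that the distributed control ranges over a large enough interval. For binary boundary controls, every closed set occurs. The costs couple the state with the distributed control and are not strictly convex. The construction also lets us steer the augmented Method of Successive Approximations (MSA). We obtain a smooth convex problem with a unique optimal control, and a starting control, for which the iterates stay at a fixed distance from the solution for all penalty factors above a threshold. The convergence theorem of You and Zhang is therefore false even for convex problems. For convex problems, a vanishing Tikhonov term restores strong convergence.

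\section{Introduction}
This paper concerns the control problem
\begin{equation}\label{P}\tag{P}
\min_{u,v}J(u,v):=\int_{\Omega_T}F(x,t,y,u)\,dx\,dt+\int_{\Sigma_T}G(t,v)\,ds\,dt
\end{equation}
governed by
\begin{equation}\label{state}
y_t-\Delta y+y=u\ \text{ in }\Omega_T,\qquad \partial_\nu y+v=0\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=0,
\end{equation}
where $F$ is smooth and convex in $(y,u)$, and $G$ is smooth and convex in $v$. Subsection 2.1 gives the precise assumptions. Pontryagin's principle is sufficient for optimality here, so this is a very favorable setting for algorithms built on it.

The oldest such algorithm is the Method of Successive Approximations (MSA) \cite{CL}, which alternates state and adjoint solves with a pointwise minimization of the Hamiltonian. Sakawa and Shindo \cite{SS} stabilized this step by a quadratic penalty, and Bonnans \cite{Bo} proved that the optimality residual tends to zero. Related schemes have been studied for deep learning \cite{Li}, stochastic control \cite{SeSi} and parabolic equations \cite{BB}. Natemeyer and Wachsmuth \cite{NW} analyze the limit points of the closely related proximal gradient method.

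You and Zhang \cite[Theorem 3.5]{YZ} state that, for a class of semilinear problems containing \eqref{P}, the whole sequence of the augmented MSA converges in $L^2$. Their argument shows that the increments are square summable, which does not make the sequence Cauchy. One may still hope that the statement is true for convex problems. In abstract Hilbert spaces, gradient, proximal and projection methods can converge only weakly \cite{Ba,Gu,Hu}; see \cite{BT,BLW} for recent examples. But those examples are built from freely chosen convex sets. Problem \eqref{P} sees its controls only through local integrands and a smoothing equation, and this structure might exclude them.

We show that it excludes no convex set of boundary controls. Let $\B$ consist of the boundary controls with $|v|\le1$ that vanish after a fixed time $T_0<T$, and let the dimension be at least two.
\begin{itemize}
\item If the bound on $u$ is large enough, the subsets of $\B$ that occur as the boundary components of all extremals are exactly the nonempty closed convex sets. For $v\in\{0,1\}$ they are exactly the closed sets of binary controls (Theorems \ref{real} and \ref{class}).
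\item The augmented MSA can be made to follow a prescribed sequence in $\B$, up to an explicit error (Theorem \ref{path}). On one convex problem with a unique solution, it then fails to converge strongly for every penalty factor above a threshold, with or without box constraints (Theorem \ref{fail}).
\end{itemize}
We prescribe only the boundary component. The distributed control is an auxiliary variable, and we make no claim for problems without it or for costs that separate in $y$ and $u$.

Two features of the heat equation stand in the way. It forgets, since different controls can produce the same later state. Its point values are also one-signed functionals of the control, whereas a convex set needs arbitrary half-spaces. We overcome the first by forcing $u$ to act as a singular potential with essential spectrum. This is a bounded-domain substitute for backward uniqueness in unbounded domains \cite{MZ,ESS}. We overcome the second by odd reflection and a sequence of potentials, each of which converts one linear functional into a point value without erasing the record.

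Universality theorems are known in finite-dimensional geometry and optimization \cite{Mn,DO}; we know of no earlier exact one for solution sets of parabolic control problems. The path used in Theorem \ref{fail} is Hundal's \cite{Hu}. Driving a method by nested convex sets is in the spirit of \cite{Mo,BP}.

Section 2 contains the setting and Pontryagin's principle. Section 3 proves universality. Section 4 treats the augmented MSA and its regularized variant, and Section 5 gives examples.

\medskip
\noindent\textbf{Notation} We write $w=(u,v)$ and $\cH=L^2(\Omega_T)\times L^2(\Sigma_T)$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $\cH$ or one of its factors, and $\|\cdot\|_\infty$ is the $L^\infty$ norm. We put $\cL=\partial_t-\Delta+1$ and $\cL^*=-\partial_t-\Delta+1$. The constant $C$ may change from line to line.

\section{Preliminary results}
\subsection{Problem setting}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected open set with $C^{2,\beta}$ boundary $\Gamma$. Fix $0<T_0<T$, and put $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$. A pair $w\in\cH$ is admissible if $u\in U_{ad}$ and $v\in V_{ad}$ a.e., where $U_{ad}$ is a closed interval and $V_{ad}\subset\R$ is closed.

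We use standard parabolic theory \cite{LSU,RZ}. Every $w\in\cH$ has a unique weak solution $y$ of \eqref{state}, called its state, and $\|y\|\le C_0\|w\|$. The states of a set of controls bounded in $L^\infty$ are precompact in $C(\overline{\Omega}_T)$. Solutions of $\cL y=0$ are smooth, and analytic in $x$.

\begin{assumption}\label{A}
The functions $F\in C^\infty(\overline\Omega_T\times\R^2)$ and $G\in C^\infty([0,T]\times\R)$ are nonnegative. They are convex in $(y,u)$ and in $v$ respectively, with bounded first and second derivatives in these variables.
\end{assumption}

Then $J$ is convex and weakly lower semicontinuous on $\cH$. Assumptions 1 and 2 of \cite{YZ} hold, with $f=y-u$ and no terminal cost. The set
\[
\B=\{v\in L^2(\Sigma_T):\ |v|\le1,\ v=0\text{ for }t>T_0\}
\]
is compact and metrizable in the weak topology.

Let $\sigma$ vanish on $(-\infty,0]$, with $\sigma''(s)=c\,e^{-1/(s(1-s))}$ on $(0,1)$ and $\sigma''=0$ elsewhere. Choose $c$ so that $\sigma'=1$ on $[1,\infty)$. Then $\sigma$ is smooth, convex and positive on $(0,\infty)$, and $(\sigma'')^2\le C\sigma$ by l'H\^opital's rule. All problems that we construct have the boundary cost
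\[
G_0(t,v)=\sigma(v-1)+\sigma(-v-1)+\sigma(t-T_0)\big(\sigma(v)+\sigma(-v)\big),
\]
whose integral vanishes exactly on $\B$.

We call $F$ \emph{normalized} if it satisfies Assumption \ref{A}, $F(x,t,0,0)\le1$, its partial derivatives in $(y,u)$ of orders one to three are bounded by one, and $F_{uu}^2\le F$. If $0\le\chi\le1$ is smooth, a small multiple of $\chi(x,t)\sigma(\alpha_1y+\alpha_2u-\alpha_3)$ is normalized. If the $F_j$ are normalized, $\sum\epsilon_j\le1$, and $\epsilon_j>0$ decreases fast enough for smoothness, then $\sum\epsilon_jF_j$ is normalized by the Cauchy--Schwarz inequality.

\subsection{Pontryagin's Principle}
The adjoint state of $w$ solves
\begin{equation}\label{adj}
\cL^*p=F_y(x,t,y,u)\ \text{ in }\Omega_T,\qquad\partial_\nu p=0\ \text{ on }\Sigma_T,\qquad p(\cdot,T)=0.
\end{equation}
The Hamiltonians are $H_{\Omega_T}=F(x,t,y,u)-p(y-u)$ and $H_{\Sigma_T}=G(t,v)-pv$. An admissible $w$ is an \emph{extremal} if, almost everywhere, $u$ and $v$ minimize them over $U_{ad}$ and $V_{ad}$. The functional $\Phi(w)=\int_{\Omega_T}F(x,t,y,u)$ has gradient $(F_u+p,-p)$.

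\begin{theorem}\label{pmp}
Under Assumption \ref{A}, every extremal is optimal, and every admissible $w$ with $J(w)=0$ is an extremal. If $U_{ad}$ and $V_{ad}$ are compact, every optimal control is an extremal.
\end{theorem}
\begin{proof}
For an extremal $w$ and an admissible $w'$, convexity of $\Phi$ gives
\[
J(w')-J(w)\ge\int_{\Omega_T}(F_u+p)(u'-u)+\int_{\Sigma_T}\big[G(t,v')-G(t,v)-p(v'-v)\big]\ge0.
\]
If $J(w)=0$, then $F$ and $G$ attain their minimum pointwise. Hence $F_y=0$ and $p=0$, and $w$ is an extremal. The last assertion is \cite[Theorem 2.1]{RZ}.
\end{proof}

\section{Universality}
We first associate with each $v\in\B$ a distributed control $\cR v$. We then penalize every pointwise linear inequality satisfied by the trajectories of $(\cR v,v)$, $v\in\cK$, and show that these inequalities characterize $\cK$.

\subsection{Recording the boundary control}
After a translation, the following sets fit into $\Omega$ for small $\ell>0$. Write $x=(x_1,x')$ and
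\[
\hat Q=(-\ell,4\ell)\times\{|x'|<2\ell\}\Subset\Omega,\qquad Q=(0,3\ell)\times\{|x'|<\ell\}.
\]
Let $E_1,E_2\subset\Omega$ be compact convex sets with $C^\infty$ boundary such that
\[
[-\ell,0]\times\{|x'|\le2\ell\}\subset E_1\subset\{x_1\le0\},\qquad
[\ell,4\ell]\times\{|x'|\le2\ell\}\subset E_2\subset\{x_1\ge\ell\}.
\]
Put $E=E_1\cup E_2$ and $D=\Omega\setminus E$. Let $B$ and $B'$ be the balls about $x^*=(2\ell,0)$ of radii $\ell/4$ and $\ell/2$; they lie in $Q\cap E_2$. Finally let $r=|x-x^0|$, where the ball $\{r\le3\ell\}$ lies in $D$ and misses the closure of $\hat Q$. Since $N\ge2$, both $D$ and $D\cap\{r>2\ell\}$ are connected.

We need a smooth function $\phi=\phi(r)$ that is zero for $r\le\ell$, positive for $r>\ell$ and one for $r\ge2\ell$. We also require nonzero $g_n\in C_c^\infty(\ell,2\ell)$ with disjoint supports such that
\begin{equation}\label{wells}
\int (g_n')^2\,m\,dr\le\int g_n^2\,m\,dr,\qquad m:=\phi^2r^{N-1}.
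\end{equation}
To construct them, take disjoint intervals $I_n\subset(\ell,3\ell/2)$ accumulating only at $\ell$. Let $g_n\in C_c^\infty(I_n)$ equal one on a subinterval. In that subinterval place a nonzero bump $\beta_n\ge0$, so small that $\sum\beta_n$ is smooth. By a partition of unity, there is a smooth $\phi_0$ with the first three properties and $\int(g_n')^2\phi_0^2r^{N-1}\le\int\beta_n^2r^{N-1}$ for all $n$. Take $\phi=\phi_0+\sum\beta_n$.

\begin{lemma}\label{record}
For every bounded $v$, the problem
\begin{equation}\label{rec}
\begin{gathered}
\cL Z=h\ \text{ in }D\times(0,T_0),\quad\partial_\nu Z+v=0\ \text{ on }\Gamma,\quad Z=0\ \text{ on }\partial E,\quad Z(\cdot,0)=0,\\
\phi h+(\Delta\phi)Z=0
\end{gathered}
\end{equation}
has exactly one weak solution with $h$ bounded and $|Z|\le C\phi$ for some $C$. It satisfies $|Z|\le C_1\|v\|_\infty\phi$ and $|h|\le C_1\|v\|_\infty|\Delta\phi|$. If $Z(\cdot,T_0)=0$, then $v=0$ on $\Gamma\times(0,T_0)$.
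\end{lemma}
\begin{proof}
Where $\phi>0$, the ground state substitution $Z=\phi q$ turns the equation into
\begin{equation}\label{gs}
\phi^2(q_t+q)=\operatorname{div}(\phi^2\nabla q).
\end{equation}

\emph{Existence.} Solve \eqref{gs} in $D$ with $\phi_\epsilon=(\phi+\epsilon)/(1+\epsilon)$ in place of $\phi$, and with the boundary and initial data of \eqref{rec}. Call the solution $q_\epsilon$. Choose $b\in C^2(\overline\Omega)$, constant outside a thin neighborhood of $\Gamma$, with $\partial_\nu b=1$. After adding a constant, $b\ge\max(0,\Delta b)$. Since $\phi_\epsilon=1$ wherever $\nabla b\ne0$, comparison gives $|q_\epsilon|\le\|v\|_\infty b$. Moreover $\cL(\phi_\epsilon q_\epsilon)=-(\Delta\phi_\epsilon)q_\epsilon$. A weak$^*$ limit $q$ of $q_\epsilon$ yields the solution $Z=\phi q$, $h=-(\Delta\phi)q$, with the stated bounds.

\emph{Uniqueness.} Let $v=0$, so that $q=Z/\phi$ is a bounded solution of \eqref{gs} with zero data. Let $\eta(r)$ rise linearly from zero at $\ell+\epsilon$ to one at $\ell+2\epsilon$. Testing with $\eta^2q$ gives
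\[
\frac12\frac{d}{dt}\int_D\eta^2Z^2\le\int_D Z^2|\nabla\eta|^2\le C\epsilon,
\]
because $\phi\le C(r-\ell)$ for $r>\ell$. Hence $Z=0$.

\emph{Injectivity.} Suppose that $Z(\cdot,T_0)=0$. Let $Y$ be a spherical harmonic with $-\Delta_{S^{N-1}}Y=\mu Y$. For $\lambda\in\mathbb C$ and $\ell<r<3\ell$, set
\[
f_\lambda(r)=\int_0^{T_0}\!\!\int_{S^{N-1}}e^{\lambda t}q(x^0+r\omega,t)Y(\omega)\,d\omega\,dt.
\]
Since $q$ vanishes at $t=0$ and $t=T_0$,
\begin{equation}\label{SL}
-m^{-1}(mf_\lambda')'+(1+\mu r^{-2})f_\lambda=\lambda f_\lambda.
\end{equation}
Each $f_\lambda$ is bounded. By interior regularity, $f_\lambda(2\ell)$ and $f_\lambda'(2\ell)$ are entire in $\lambda$.

Let $\mathcal A$ be the Friedrichs realization of the left side of \eqref{SL} in $L^2((\ell,2\ell),m\,dr)$, with a Neumann condition at the regular endpoint $2\ell$. By \eqref{wells}, its Rayleigh quotient is bounded on an infinite-dimensional space. So $\mathcal A$ has nonempty essential spectrum.

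We use two facts of Weyl's theory \cite[Chapter 9]{Te}. First, a limit circle endpoint at $\ell$ would make the resolvent compact, so $\ell$ is limit point. Second, in that case $\mathcal A$ has simple spectrum, equal to the support of the Herglotz measure of its Weyl function. For nonreal $\lambda$ this function is, up to sign, $f(2\ell)/(mf')(2\ell)$, where $f$ is any nonzero square integrable solution of \eqref{SL}.

If some $f_\lambda$ were nonzero, then $f_\lambda$ would be nonzero for all $\lambda$ outside a discrete set. The Weyl function would be a quotient of entire functions, and the spectrum would consist of isolated simple eigenvalues. This is a contradiction. Hence $f_\lambda=0$ for all $\lambda$ and $Y$, and $Z=0$ for $\ell<r<3\ell$. In the connected set $D\cap\{r>2\ell\}$ we have $\cL Z=0$. Analyticity gives $Z=0$ there, and so $v=0$.
\end{proof}

\begin{lemma}\label{ext}
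There is a linear map $v\mapsto Z_v$ on the span of $\B$ such that $Z_v$ is the state of $(\cL Z_v,v)$ and the following hold.
\begin{enumerate}
\item[(a)] On $D\times(0,T_0)$, $Z_v$ is the solution from Lemma \ref{record}. It vanishes on $\partial E\times(0,T)$, and $\cL Z_v=0$ in $D\times(T_0,T)$ and in $Q\times(0,T)$.
\item[(b)] On $B$, $Z_v$ is odd about $x_1=2\ell$. For each $a\in(T_0,T)$, the map $v\mapsto Z_v(\cdot,a)|_B$ is injective.
\item[(c)] If $v_n\rightharpoonup0$ and $\|v_n\|_\infty$ is bounded, then $\|Z_{v_n}\|_\infty+\|\cL Z_{v_n}\|_\infty\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Continue $Z$ in $D$ beyond $T_0$ by $\cL Z=0$, with zero Neumann data on $\Gamma$ and zero Dirichlet data on $\partial E$. The maximum principle preserves its bound. Near $\partial E$ we have $\cL Z=0$ for all $t$, with zero initial and boundary data. So $Z$ is smooth up to $\partial E\times[0,T]$, with derivatives bounded in terms of $\sup|Z|$. Let $Z^1$ be its extension into $E$ by a fixed linear $C^2$ extension operator in $x$.

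On $\hat Q\cap D=(0,\ell)\times\{|x'|<2\ell\}$, the function $Z$ vanishes at $x_1=0$ and $x_1=\ell$. Its odd $2\ell$-periodic extension $Z^2$ in $x_1$ solves $\cL Z^2=0$ in $\hat Q$. With $\eta\in C_c^\infty(\hat Q)$ equal to one on $Q$, put $Z_v=\eta Z^2+(1-\eta)Z^1$. This gives (a), the oddness in (b), and
\begin{equation}\label{inE}
\sup_{E\times(0,T)}\big(|Z_v|+|\cL Z_v|\big)\le C\sup_{D\times(0,T)}|Z_v|.
\end{equation}

If $Z_v(\cdot,a)=0$ on $B$, analyticity gives $Z_v(\cdot,a)=0$ on $Q$, and then on $D$. The self-adjoint semigroup used after $T_0$ is injective, so $Z_v(\cdot,T_0)=0$ on $D$. Lemma \ref{record} gives $v=0$.

In (c), the $Z_{v_n}$ are states of uniformly bounded controls, so they are uniformly precompact. Every limit solves \eqref{rec} with $v=0$ and is bounded by $C\phi$. Thus $Z_{v_n}\to0$ uniformly on $D\times(0,T_0)$, then on $D\times(0,T)$, and then on $\Omega_T$ by \eqref{inE}. On $(D\cap\{r>\ell\})\times(0,T_0)$,
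\[
|\cL Z_{v_n}|\le|\Delta\phi|\min\big(C,\|Z_{v_n}\|_\infty/\phi\big).
\]
This tends to zero uniformly, because $\Delta\phi\to0$ as $r\downarrow\ell$. Elsewhere in $D\times(0,T)$ we have $\cL Z_{v_n}=0$, and \eqref{inE} covers $E$.
\end{proof}

\subsection{Reading linear functionals}
Let $M_0=\max_{v\in\B}\|Z_v\|_\infty$. Choose times $T_0=d_0<a_1<b_1<d_1<a_2<\cdots$ tending to $T$. Enumerate all pairs of nonempty sets
\[
\mathcal C_n=\{v\in\B:(g,v)\le\alpha\},\qquad \mathcal C_n'=\{v\in\B:(g,v)\ge\alpha'\},
\]
where $g$ runs through a countable dense subset of $L^2(\Sigma_T)$ and $\alpha<\alpha'$ are rational.

By Lemma \ref{ext}, the images of $\mathcal C_n$ and $\mathcal C_n'$ under $v\mapsto Z_v(\cdot,a_n)|_B$ are disjoint compact convex subsets of $L^2(B)$. By separation, density and scaling, there is $\psi_n\in C_c^\infty(B)$ with
\begin{equation}\label{gap}
\min_{\mathcal C_n'}\Lambda_n>\max_{\mathcal C_n}\Lambda_n+2M_0,\qquad\Lambda_n(v):=\int_B\psi_n\,Z_v(\cdot,a_n)\,dx.
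\end{equation}
Adding to $\psi_n$ a function that is even about $x_1=2\ell$ does not change $\Lambda_n$. We may therefore assume $\psi_n\ge0$.

Let $k_B$ be the Dirichlet heat kernel of $B$. Take a smooth $\chi_n(t)\ge0$ that equals one at $a_n$ and vanishes near $b_n$. On $B\times[a_n,b_n)$ define
\[
P_n=e^{-(b_n-t)}k_B(b_n-t,x^*,x),\qquad\Psi_n=\psi_n(x)\chi_n(t),\qquad c_n=\frac{\cL^*\Psi_n}{P_n+\Psi_n}.
\]
The denominator is positive. Hence $c_n$ is smooth, and it vanishes near $\partial B$ and near $t=b_n$.

\begin{lemma}\label{read}
Let $z\in C(\overline B\times[a_n,b_n])$ solve $\cL z=c_nz$ in the interior, with $|z|\le M_0$ on the parabolic boundary. Then
\[
\Big|z(x^*,b_n)-\int_B\psi_n\,z(\cdot,a_n)\,dx\Big|\le M_0.
\]
\end{lemma}
\begin{proof}
Let $z^0$ solve $\cL z^0=0$ with the same parabolic boundary values, so that $|z^0|\le M_0$. Duhamel's formula, the definition of $c_n$ and an integration by parts give
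\[
(z-z^0)(x^*,b_n)=\iint P_nc_nz=\iint(z\,\cL^*\Psi_n-\Psi_n\,\cL z)=\int_B\psi_n\,z(\cdot,a_n)\,dx.\qedhere
\]
\end{proof}

Let $\zeta_{n,v}$ solve $\cL\zeta=c_n(\zeta+Z_v)$ in $B\times(a_n,b_n)$, with zero parabolic boundary values. Since $c_n$ vanishes near $\partial B$, all compatibility conditions hold, and $\zeta_{n,v}$ is smooth on the closed cylinder. Extend it by a linear $C^2$ extension operator in $x$ to a function supported in $B'$. Let it decrease linearly in time to zero on $[b_n,d_n]$, and set it to zero outside $[a_n,d_n]$. It is linear in $v$, and
\[
\|\zeta_{n,v}\|_\infty+\|\cL\zeta_{n,v}\|_\infty\le K_n\|Z_v\|_\infty .
\]

We have no control of $K_n$, so we damp the state before each reading. Let $\gamma$ be continuous and nonincreasing on $[0,T]$, equal to one on $[0,T_0]$, and affine on $[T_0,a_1]$ and on each $[a_n,a_{n+1}]$, with
\[
0<\gamma(a_n)\le\frac{\min(1,a_{n+1}-a_n)}{1+K_n}.
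\]
Then $\gamma$ and $|\gamma'|$ are at most $1/(1+K_n)$ on $(a_n,a_{n+1})$. Define
\[
y_v=\gamma\Big(Z_v+\sum_n\zeta_{n,v}\Big),\qquad\cR v=\cL y_v.
\]
We have $\|\cR v\|_\infty\le C(\|Z_v\|_\infty+\|\cL Z_v\|_\infty)$, and $y_v$ is the state of $(\cR v,v)$. By Lemma \ref{ext}(c), the linear map $\cR$ is continuous from $\B$, with its weak topology, to $L^\infty(\Omega_T)$. For a nonempty closed convex $\cK\subset\B$, put
\[
M(\cK)=\max_{v\in\cK}\|\cR v\|_\infty,\qquad M=M(\B).
\]

\subsection{Construction of the cost}
\begin{theorem}\label{real}
For every nonempty closed convex set $\cK\subset\B$ there is a normalized $F_\cK$ such that the cost $J_\cK$ with integrands $F_\cK$ and $G_0$ satisfies
\[
\{(\cR v,v):v\in\cK\}\subset\{w\in\cH:J_\cK(w)=0\}\subset\{(u,v):v\in\cK,\ \|u\|_\infty\le M(\cK)\}.
\]
The operator $\cR$ does not depend on $\cK$.
\end{theorem}
\begin{proof}
Consider balls $O\Subset\Omega_T$ with rational center and radius, and triples $\alpha\in\mathbb Q^3$. Call $(O,\alpha)$ \emph{valid} if
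\[
\alpha_1y_{\tilde v}+\alpha_2\cR\tilde v\le\alpha_3\quad\text{a.e. in }O,\text{ for every }\tilde v\in\cK.
\]
Enumerate the valid pairs as $(O_j,\alpha^j)$. Let $0\le\theta_j\le1$ be smooth and positive exactly on $O_j$. For sufficiently small $\epsilon_j>0$,
\[
F_\cK=\sum_j\epsilon_j\,\theta_j(x,t)\,\sigma(\alpha^j_1y+\alpha^j_2u-\alpha^j_3)
\]
is normalized. The first inclusion is immediate.

Now let $J_\cK(u,v)=0$, and let $y$ be the state. Then $v\in\B$, and $(y,u)$ satisfies every valid inequality. In particular $|u|\le M(\cK)$, so $y$ is continuous. The pair $(y,u)$ inherits two further kinds of relations, whenever they hold for all $(y_{\tilde v},\cR\tilde v)$ with $\tilde v\in\cK$.
\begin{itemize}
\item Linear inequalities or equations with continuous coefficients, valid a.e.\ on an open set. Indeed, all functions involved are uniformly bounded, so the coefficients can be replaced by rational constants on small balls with arbitrarily small error.
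\item Upper or lower bounds for the state at a point of $\Omega_T$. Indeed, the $y_{\tilde v}$ are equicontinuous, so a slightly weaker bound is valid on a ball about that point.
\end{itemize}
Put $z=y/\gamma$ for $t<T$. We apply these observations in three steps.

\emph{Step 1: $z=Z_v$ in $D\times(0,T)$.} The state inherits $y=0$ on $\partial E\times(0,T)$. In $D\times(0,T_0)$ it inherits $|y|\le C_1\phi$ and $\phi u+(\Delta\phi)y=0$. By Lemma \ref{record}, $y=Z_v$ there. In $D\times(T_0,T)$ it inherits $\gamma u=\gamma'y$ a.e., that is, $\cL z=0$. Since $v=0$ after $T_0$, uniqueness for the mixed boundary value problem proves the claim.

\emph{Step 2: $z(\cdot,a_n)=Z_v(\cdot,a_n)$ in $B$.} The relation $\gamma u=\gamma'y$ is also inherited in $Q\times(d_{n-1},a_n)$. There $z-Z_v$ is analytic in $x$ and vanishes on $Q\cap D$, so it vanishes on $Q$. Let $t\uparrow a_n$.

\emph{Step 3: $v\in\cK$.} Otherwise, by separation, there is $n$ with $\cK\subset\mathcal C_n$ and $v\in\mathcal C_n'$. In $B\times(a_n,b_n)$ the pair $(y,u)$ inherits $\gamma u=(\gamma'+\gamma c_n)y$, that is, $\cL z=c_nz$. It also inherits $|z|\le M_0$ on the parabolic boundary. Step 2 and Lemma \ref{read} give
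\[
z(x^*,b_n)\ge\Lambda_n(v)-M_0\ge\min_{\mathcal C_n'}\Lambda_n-M_0.
\]
For $\tilde v\in\cK$, Lemma \ref{read} bounds $(y_{\tilde v}/\gamma)(x^*,b_n)$ above by $\max_{\mathcal C_n}\Lambda_n+M_0$. The function $z$ inherits this bound, which contradicts \eqref{gap}.
\end{proof}

\subsection{The set of extremals}
Call a set $\cS\subset\B$ \emph{realizable} if, for some $F$ and $G$ satisfying Assumption \ref{A},
\[
\cS=\{v:\ (u,v)\text{ is an extremal of \eqref{P} for some }u\}.
\]

\begin{theorem}\label{class}
Let $U_{ad}$ be a compact interval containing $[-M,M]$.
\begin{enumerate}
\item[(i)] If $V_{ad}=[-1,1]$, a set $\cS\subset\B$ is realizable if and only if it is nonempty, closed and convex.
\item[(ii)] If $V_{ad}=\{0,1\}$, a set $\cS\subset\B$ of $\{0,1\}$-valued controls is realizable if and only if it is closed in $L^2(\Sigma_T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{pmp}, extremals and optimal controls coincide. In case (i) they form a nonempty, convex, weakly compact set, which proves necessity. Sufficiency follows from Theorem \ref{real} with $\cK=\cS$.

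In case (ii), let $(u_n,v_n)$ be optimal, with $v_n\to v$. A subsequence of $u_n$ converges weakly to some $u$, and $(u,v)$ is optimal by lower semicontinuity. So realizable sets are closed.

Conversely, let $\cS$ be closed. Let $\bar v\in\B$ equal $1/2$ for $t<T_0$, and take $\cK=\cconv(\cS\cup\{\bar v\})$. Choose binary $v_n\in\B$ with $v_n\rightharpoonup\bar v$. The states of $(\cR\bar v,v_n)$ converge uniformly to $y_{\bar v}$, so $J_\cK(\cR\bar v,v_n)\to0$. The infimum is therefore zero. By Theorem \ref{real}, the optimal boundary controls are exactly the binary elements of $\cK$.

Such an element $v$ is an extreme point of $\{v\in\B:v\ge0\}$, hence of $\cK$. By Milman's converse to the Krein--Milman theorem, $v$ is a weak limit of elements of $\cS$. Binary functions satisfy $\|v\|^2=\int v$, so the convergence is strong and $v\in\cS$.
\end{proof}

\section{Method of Successive Approximations}
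In this section $U_{ad}$ and $V_{ad}$ are closed intervals containing $[-1,1]$. Both may equal $\R$.

\subsection{Augmented MSA}
We recall Algorithm 2 of \cite{YZ}, allowing the penalty factor to vary.
\begin{algorithm}[H]
\caption{Augmented MSA}\label{alg}
\begin{algorithmic}[1]
\State Choose an admissible $w_0=(u_0,v_0)$.
\For{$k=0,1,\dots$}
\State Compute the state $y_k$ and the adjoint state $p_k$ of $w_k$.
\State Choose $\rho_k>0$ and set, pointwise,
\begin{align*}
u_{k+1}&=\operatorname*{arg\,min}_{u\in U_{ad}}\ H_{\Omega_T}(x,t,y_k,u,p_k)+\rho_k(u-u_k)^2,\\
v_{k+1}&=\operatorname*{arg\,min}_{v\in V_{ad}}\ H_{\Sigma_T}(t,v,p_k)+\rho_k(v-v_k)^2.
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Error Estimate}
Because $F$ couples $y$ and $u$, Algorithm \ref{alg} is not a proximal gradient method. The condition $F_{uu}^2\le F$ controls the difference. Put $\rho_*=1+C_0^2+8+4(1+C_0)$.

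\begin{lemma}\label{fejer}
Let $F$ be normalized, $G=G_0$, $\rho_k\ge\rho_*$ and $|u_{k+1}|\le2$. For every admissible $w^*$ with $|u^*|\le2$,
\begin{equation}\label{fej}
\frac{J(w_{k+1})}{2\rho_k}\le\frac{J(w^*)}{\rho_k}+\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $\delta w=w_{k+1}-w_k$, and define $\delta u$ and $\delta y$ in the same way. Put $r_k=F_u(y_k,u_{k+1})-F_u(y_k,u_k)$. The optimality conditions of the update and the convexity of $G_0$ give
\begin{multline*}
(\nabla\Phi(w_k),w_{k+1}-w^*)+\int_{\Sigma_T}\big[G_0(t,v_{k+1})-G_0(t,v^*)\big]\\
\le2\rho_k(\delta w,w^*-w_{k+1})+(r_k,u^*-u_{k+1}).
\end{multline*}
Convexity and the bounds on the second derivatives give
\[
\Phi(w_{k+1})-\Phi(w^*)\le(\nabla\Phi(w_k),w_{k+1}-w^*)+(1+C_0^2)\|\delta w\|^2.
\]
Since $F$ is normalized,
\[
|r_k|\le\big(F(y_{k+1},u_{k+1})^{1/2}+|\delta y|+|\delta u|\big)|\delta u|.
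\]
With $|u^*-u_{k+1}|\le4$ and Young's inequality, this yields
\[
(r_k,u^*-u_{k+1})\le\tfrac12J(w_{k+1})+\big(8+4(1+C_0)\big)\|\delta w\|^2.
\]
Combine these estimates with $2(\delta w,w^*-w_{k+1})=\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2-\|\delta w\|^2$.
\end{proof}

We now steer the iterates. Let $(\xi_j)_{j\ge0}\subset\B$ satisfy $\|\cR\xi_j\|_\infty\le1$. Put
\[
\hat\xi_j=(\cR\xi_j,\xi_j),\qquad\cK_j=\cconv\{\xi_i:i\ge j\},\qquad m_j=M(\cK_j)=\sup_{i\ge j}\|\cR\xi_i\|_\infty,
\]
and
\[
\eta_j=\|\hat\xi_{j+1}-\hat\xi_j\|^2+2\sup_{i\ge j}(\xi_j-\xi_i,\xi_{j+1}-\xi_j)+4m_j\|\cR(\xi_{j+1}-\xi_j)\|_{L^1}.
\]
The middle term vanishes when each step points towards all later points.

\begin{theorem}\label{path}
For every $\varepsilon>0$ there is a normalized $F$ such that problem \eqref{P}, with $G=G_0$, has the following properties.
\begin{enumerate}
\item[(i)] The minimum of $J$ is zero. Every optimal control satisfies $v\in\cK_j$ and $|u|\le m_j$ for all $j$.
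\item[(ii)] Let $w_0$ be admissible, with $|u_0|\le2$ and $\|w_0-\hat\xi_0\|^2\le\varepsilon$. Let $\rho_k\ge\rho_*$ and $\sum1/\rho_k=\infty$. Then $|u_k|\le2$ for all $k$, and there are indices $k_0<k_1<\cdots$ with
\[
\|w_{k_j}-\hat\xi_j\|^2\le2\varepsilon+\sum_{i<j}\eta_i.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\kappa\in(0,1]$ so that twice the function $F_*=\kappa(\sigma(u-1)+\sigma(-u-1))$ is normalized. We take
\[
F=F_*+\sum_{j\ge0}\epsilon_jF_{\cK_j},\qquad\epsilon_j>0,\qquad\sum\epsilon_j\le\kappa/2,
\]
with $\epsilon_j$ small enough for $F$ to be smooth, hence normalized. Further upper bounds on the $\epsilon_j$ are imposed below. By weak compactness there is $\xi_\infty\in\bigcap\cK_j$. Then $\hat\xi_\infty=(\cR\xi_\infty,\xi_\infty)$ has zero cost, and (i) follows from Theorem \ref{real}. Since $\xi_j\in\cK_i$ for $i\le j$, normalization also gives
\begin{equation}\label{tail}
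J(\hat\xi_j)\le C\sum_{i>j}\epsilon_i,
\end{equation}
with $C$ independent of $j$ and of the $\epsilon_i$.

\emph{A priori bounds.} The maximum principle gives $|p_k|\le\|F_y\|_\infty\le\kappa/2$. If $|u_k|\le2$, the derivative of the augmented Hamiltonian at $u>2$ is at least $\kappa-\kappa/2-\kappa/2+2\rho_k(u-u_k)>0$. The case $u<-2$ is symmetric. So $|u_k|\le2$ for all $k$, and Lemma \ref{fejer} applies. Taking $w^*=\hat\xi_\infty$, we find a number $A$, independent of the $\epsilon_j$, that bounds all $\|w_k\|$ and $\|\hat\xi_j\|$.

\emph{Choice of the weights.} The function
\[
q_j(w)=\|w-\hat\xi_{j+1}\|^2-\|w-\hat\xi_j\|^2=\|\hat\xi_{j+1}-\hat\xi_j\|^2+2(\hat\xi_j-w,\hat\xi_{j+1}-\hat\xi_j)
\]
is affine and weakly continuous. By Theorem \ref{real}, $q_j\le\eta_j$ on the zero set of $J_{\cK_j}$.

Suppose that $\epsilon_j$ has been chosen. By weak compactness and lower semicontinuity, there is $\delta_j>0$ such that
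\begin{equation}\label{soft}
\|w\|\le A,\quad\epsilon_jJ_{\cK_j}(w)\le\delta_j\quad\Longrightarrow\quad q_j(w)\le\eta_j+2^{-j-2}\varepsilon.
\end{equation}
Set $\tau_j=16A^2/\delta_j$. Using \eqref{tail}, bound all later weights so that
\[
J(\hat\xi_j)\le\min\Big(\frac{\delta_j}4,\ \frac{2^{-j-2}\varepsilon}{\tau_j+1}\Big).
\]
Each weight receives only finitely many bounds, so this recursion defines $F$.

\emph{Tracking.} Put $k_{-1}=0$. Starting at $k_{j-1}$, run the algorithm until the sum of the $1/\rho_k$ first reaches $\tau_j$. This sum is at most $\tau_j+1$. Summing \eqref{fej} with $w^*=\hat\xi_j$, we find an index $k_j>k_{j-1}$ in this block with
\[
J(w_{k_j})\le2J(\hat\xi_j)+8A^2/\tau_j\le\delta_j.
\]
Summing only up to $k_j$ gives
\[
\|w_{k_j}-\hat\xi_j\|^2\le\|w_{k_{j-1}}-\hat\xi_j\|^2+2^{-j-2}\varepsilon.
\]
Since $\epsilon_jJ_{\cK_j}\le J$, \eqref{soft} yields
\[
\|w_{k_j}-\hat\xi_{j+1}\|^2\le\|w_{k_j}-\hat\xi_j\|^2+\eta_j+2^{-j-2}\varepsilon.
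\]
Induction on $j$ proves (ii).
\end{proof}

\subsection{Convergence of the algorithm}
Put $s=\frac12(|\Gamma|T_0)^{1/2}$.

\begin{theorem}\label{fail}
There are $F$ and $G$ satisfying Assumption \ref{A}, and $\xi_0\in\B$, such that $w=0$ is the only extremal and the only optimal control, and the following holds. Let $w_0$ be admissible, with $|u_0|\le2$ and $\|w_0-(0,\xi_0)\|\le s/8$. Then, for all penalty factors $\rho_k\ge\rho_*$,
\[
\|w_k\|\ge s/2\qquad\text{for every }k.
\]
If the $\rho_k$ are also bounded, then $J(w_k)\to0$ and $w_k\rightharpoonup0$, and no subsequence of $(w_k)$ converges in $\cH$.
\end{theorem}
\begin{proof}
The Rademacher functions of $t\in(0,T_0)$, extended by zero, form an orthogonal, weakly null sequence in $\B$ of norm $2s$. By the continuity of $\cR$, we can choose a subsequence $(e_n)_{n\ge1}$ for which $\mu_n=\sup_{i\ge n}\|\cR e_i\|_\infty$ decreases as fast as we wish. Let $L_n$ be positive integers and $\vartheta_n=\pi/(2L_n)$. List the points
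\[
\tfrac12\big(\cos(i\vartheta_n)\,e_n+\sin(i\vartheta_n)\,e_{n+1}\big),\qquad n\ge1,\quad0\le i<L_n,
\]
in their natural order as $\xi_0,\xi_1,\dots$. They lie in $\B$, have norm $s$, and tend weakly to zero.

Let $\xi_j$ belong to the $n$th arc. Then $(\xi_j,\xi_{j+1}-\xi_j)\le0$. For $i>j$ we have $(\xi_i,\xi_{j+1}-\xi_j)\ge0$. On the same arc this follows by comparing angles. On the next arc it holds because the $e_{n+1}$ coefficient of $\xi_{j+1}-\xi_j$ is positive, and on later arcs the product is zero. Thus the middle term of $\eta_j$ vanishes.

Moreover $\|\xi_{j+1}-\xi_j\|\le s\vartheta_n$, $m_j\le\mu_n$ and $\|\cR(\xi_{j+1}-\xi_j)\|_\infty\le\vartheta_n\mu_n$. Therefore
\[
\sum_j\eta_j\le\frac\pi2\sum_n\big(s^2\vartheta_n+6|\Omega_T|\mu_n^2\big).
\]
Choose the $L_n$ and the subsequence so that this is at most $s^2/16$, and so that $\mu_1\le1$ and $|\Omega_T|^{1/2}\mu_1\le s/8$. Apply Theorem \ref{path} with $\varepsilon=s^2/16$. Since $\bigcap\cK_j=\{0\}$ and $m_j\to0$, the only optimal control is zero. By Theorem \ref{pmp}, it is also the only extremal.

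Our starting controls satisfy $\|w_0-\hat\xi_0\|\le s/4$. If $\sum1/\rho_k=\infty$, we obtain $\|w_{k_j}-\hat\xi_j\|^2\le3s^2/16$, and hence $\|w_{k_j}\|\ge s/2$. By \eqref{fej} with $w^*=0$, the sequence $\|w_k\|$ is nonincreasing. So $\|w_k\|\ge s/2$ for all $k$. The bound extends to arbitrary $\rho_k\ge\rho_*$, since any finite part of that sequence can be continued by the constant $\rho_*$.

For bounded $\rho_k$, \eqref{fej} with $w^*=0$ gives $\sum J(w_k)<\infty$. Every weak accumulation point is then optimal, so $w_k\rightharpoonup0$. The lower bound excludes strongly convergent subsequences.
\end{proof}

Take $U_{ad}=V_{ad}=\R$, $w_0=(0,\xi_0)$ and any constant $\rho\ge\rho_*$. All iterates are bounded functions, and they do not converge in $L^2$. This disproves \cite[Theorem 3.5]{YZ}, whatever the value of the threshold $\tilde C$ in that statement. Multiplying $F$ and $G$ by a constant replaces $\rho_*$ by any prescribed positive number.

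For convex problems the defect can be removed by iterative regularization, an idea of Bakushinskii and Polyak \cite{BaP}. We include the short proof for the present update.

\begin{proposition}\label{repair}
Let Assumption \ref{A} hold and let \eqref{P} have a solution. In step $k$ of Algorithm \ref{alg}, add $\alpha_ku^2$ and $\alpha_kv^2$ to the two Hamiltonians, where $\alpha_k=(k+1)^{-1/2}$. For every sufficiently large constant $\rho$ and every admissible $w_0$, the iterates converge in $\cH$ to the optimal control $w^\dagger$ of least norm.
\end{proposition}
\begin{proof}
Let $J_k=J+\alpha_k\|\cdot\|^2$ on the admissible set, and $+\infty$ outside it. Its minimizer $\bar w_k$ satisfies $\|\bar w_k\|\le\|w^\dagger\|$ and $\bar w_k\to w^\dagger$, as usual for Tikhonov regularization. With the notation of Lemma \ref{fejer}, the update shows that
\[
g=-2\rho\,\delta w+\nabla\Phi(w_{k+1})-\nabla\Phi(w_k)-(r_k,0)
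\]
is a subgradient of $J_k$ at $w_{k+1}$, and $\|g+2\rho\,\delta w\|\le C\|\delta w\|$. Convexity and strong convexity give
\[
J_k(w_k)-J_k(w_{k+1})\ge(2\rho-C)\|\delta w\|^2,\qquad J_k(w_{k+1})-J_k(\bar w_k)\le\frac{\|g\|^2}{4\alpha_k}.
\]
Hence, for $2\rho>C$, there is $c>0$ such that $\mathcal E_k=J_k(w_k)-J_k(\bar w_k)$ satisfies
\[
\mathcal E_{k+1}\le(1+c\alpha_k)^{-1}\mathcal E_k+(\alpha_k-\alpha_{k+1})\|w^\dagger\|^2.
\]
Induction gives $\mathcal E_k=O(1/k)$. Thus $\|w_k-\bar w_k\|^2\le\mathcal E_k/\alpha_k\to0$.
\end{proof}

\section{Examples}
In the first two examples, $U_{ad}$ is as in Theorem \ref{class}.

\emph{Regularity and geometry.} Let $V_{ad}=[-1,1]$. Every $v\in\B$, however rough, is the unique optimal boundary control of a problem with $C^\infty$ convex data. Every nonempty compact convex subset of $\R^n$ is affinely isomorphic to the set of optimal boundary controls of such a problem. To see this, embed it in $\B$ using $n$ functions with disjoint supports.

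\emph{Topology.} Let $V_{ad}=\{0,1\}$. The binary functions of $t\in(0,T_0)$ form a closed subset of $\B$ that is homeomorphic to $\ell^2$ \cite{BeP}. Every complete separable metric space is homeomorphic to a closed subset of $\ell^2$. By Theorem \ref{class}(ii), every such space is therefore homeomorphic to the set of optimal boundary controls of a binary heat control problem with a smooth convex cost.

\emph{Stopping rules.} The experiment in \cite{YZ} terminates when the change in $J$ falls below a tolerance. On the problem of Theorem \ref{fail}, with a constant $\rho\ge\rho_*$ and the starting controls given there, this test is eventually met for every tolerance. The returned control is nevertheless at distance at least $s/2$ from the unique solution.

\end{document}
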